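# Over-parameterised Shallow Neural Networks with Arbitrary Node Scaling: Effective Width and Optimal Global Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of a shallow neural network whose $j$th hidden node is multiplied by $\sqrt{\lambda_j}$, for an arbitrary probability vector $\lambda$. For smooth activations, we prove that gradient flow and gradient descent reach zero training error at a linear rate once the *effective width* $(\sum_j\sqrt{\lambda_j})^2$ passes an explicit threshold. In the worst case, the threshold and the rate of the flow are optimal up to absolute constants, for every $\lambda$. This replaces the quartic width condition of Caron et al. (2025) by a quadratic one, and needs no symmetric component in the scaling. For analytic activations in high dimension, the threshold becomes nearly linear. We also answer the question of Caron et al. on gradient descent with the ReLU activation.

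## 1 Introduction

Gradient methods routinely fit neural networks to their training data, although the objective is not convex. The best understood explanation concerns networks whose $m$ hidden nodes are all scaled by $1/\sqrt m$. For large $m$, their Neural Tangent Kernel (NTK) hardly moves, and the loss decays exponentially (Jacot et al., 2018; Du et al., 2019a,b). The features hardly move either (Chizat et al., 2019). To combine convergence with feature learning, Caron et al. (2025) scale node $j$ by $\sqrt{\lambda_j}$, where

$$\lambda_j=\frac{\gamma}{m}+(1-\gamma)\frac{\widetilde\lambda_j}{\sum_{k\le m}\widetilde\lambda_k},\tag{1}$$

$\gamma\in[0,1]$, and $(\widetilde\lambda_j)_{j\ge1}$ is a non-increasing probability sequence. Their main theorem gives global convergence if $\gamma>0$ and $m\gtrsim n^4/(\kappa^4d^4\gamma^2\delta)$. Here $n$ is the sample size, $d$ the input dimension, $\kappa$ the least eigenvalue of the mean kernel matrix, and $\delta$ the failure probability.

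**Main contributions.** We allow any scaling, and show that convergence is governed by

$$S=\sum_{j=1}^m\sqrt{\lambda_j}.$$

We call $S^2$ the effective width. It equals $m$ under NTK scaling and is at least $\gamma m$ under (1). In the following list, the activation and the bound on the labels are treated as constants.

1. For smooth activations, $S^2\gtrsim n^2\log(3/\delta)/(\kappa d)^2$ suffices, for gradient flow and for gradient descent (Theorems 5.1 and 6.1).
2. For analytic activations, large $d$ and $n/\kappa\le d^{O(1)}$, the condition $S^2\gtrsim n\log(3/\delta)/\kappa$ suffices. In this model, this improves on the condition given by the method of Oymak and Soltanolkotabi (2020) even under NTK scaling.
3. The first threshold and the rate of the flow are attained by an example, for all scalings at once (Theorem 7.1).
4. Under (1) with a bounded activation, wide networks fit arbitrary labels if and only if $\gamma>0$ or $\sum_j\widetilde\lambda_j^{1/2}=\infty$ (Corollary 5.3).
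5. With the ReLU activation, gradient descent converges linearly for a small constant learning rate (Theorem A.1). Caron et al. (2025, Appendix A.3) left this open.

**Organisation of the paper.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 introduces the quantities that control training. Sections 5 and 6 treat gradient flow and gradient descent, and Section 7 gives the lower bound. The Supplementary Material contains the ReLU result and all the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and $\operatorname{eig}_{\min}$ for the least eigenvalue. Scalar functions act entrywise on vectors.

## 2 Related work

**Large-width networks under NTK scaling.** Du et al. (2019a,b) obtained polynomial width conditions for arbitrary data. For a smooth activation and a trained first layer, the best general condition that we know of is that of Oymak and Soltanolkotabi (2020). In the present normalisation, their argument requires $m\gtrsim n\|X\|^2/(\kappa d)^2$, where $X$ is the input matrix. Our first threshold has this order when $\lambda_j=1/m$. Song et al. (2021) and Razborov (2022) obtain improvements when both layers are trained or the inputs are random.

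**Asymmetrical scaling.** Wolinski et al. (2020) proposed such scalings as a tool for pruning. The closest work to ours is Caron et al. (2025). We keep their idea of bounding the kernel from below by a part of it that stays well conditioned. They use the part with weights $\gamma/m$. We use groups of nodes selected by the trajectory.

**Proof techniques.** The inequality that trades path length against decrease of the residual goes back to Łojasiewicz, and was used for over-parameterised models by Oymak and Soltanolkotabi (2019). We apply it to each group separately. The use of matrix Chernoff bounds and the counting of ReLU sign changes follow Oymak and Soltanolkotabi (2020). Our argument for analytic activations is related to the small-ball method (Koltchinskii and Mendelson, 2015), and to Razborov's (2022) eigenvalue bounds after deletion of nodes. Lemma G.1 is a quantitative, discrete form of the chain rule along curves used by Davis et al. (2020) and Bolte and Pauwels (2021).

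## 3 Problem setup

### 3.1 Statistical model

Fix $\lambda_1\ge\dots\ge\lambda_m\ge0$ with $\sum_j\lambda_j=1$. The network is

$$f(x;W)=\sum_{j=1}^m\sqrt{\lambda_j}\,a_j\,\sigma\big(w_j^\top x/\sqrt d\big),\qquad x\in\mathbb R^d.$$

The weights $W=(w_1,\dots,w_m)$ are trained and the signs $a_j$ are not.

### 3.2 Training

Let $X$ be the matrix with rows $x_1^\top,\dots,x_n^\top$, and let $y\in\mathbb R^n$ be the labels. Put $u=(f(x_i;W))_{i\in[n]}$, $r=y-u$ and $L(W)=\frac12\|r\|^2$. Gradient flow is $\dot W_t=-\nabla L(W_t)$, and gradient descent is $W_{s+1}=W_s-\eta\nabla L(W_s)$. Define

$$F(w)=d^{-1/2}X^\top\operatorname{diag}\big(\sigma'(Xw/\sqrt d)\big),\qquad K(w)=F(w)^\top F(w).$$

The gradient and the neural tangent Gram (NTG) matrix are

$$-\nabla_{w_j}L=\sqrt{\lambda_j}\,a_jF(w_j)r,\qquad \Theta(W)=\sum_j\lambda_jK(w_j).\tag{2}$$

Let $\Theta^*=\mathbb E K(w)$ for $w\sim\mathcal N(0,I_d)$, and let $\kappa=\operatorname{eig}_{\min}(\Theta^*)$.

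### 3.3 Main assumptions

**Assumption 3.1 (Dataset).** We have $0<\|x_i\|\le1$ and $|y_i|\le C$ for all $i$, and $\kappa>0$.

**Assumption 3.2 (Activation function).** The function $\sigma$ is differentiable, $|\sigma'|\le1$, and $\sigma'$ is $M$-Lipschitz for some $M>0$.

**Assumption 3.3 (Initialisation).** The $w_{0j}\sim\mathcal N(0,I_d)$ and $a_j\sim\operatorname{Uniform}\{-1,1\}$ are all independent.

These follow from the assumptions of Caron et al., who take pairwise non-parallel inputs and an analytic, non-polynomial $\sigma$; see their Proposition 4.1 for $\kappa>0$. Given $\delta\in(0,1)$, we write throughout

$$\beta=\frac{\|X\|}{\sqrt d},\qquad \chi=\frac{\beta^2}{\kappa},\qquad R=\sqrt n\Big(C+4c_\sigma\sqrt{\log(3/\delta)}\Big),$$

where $c_\sigma=\max(|\sigma(0)|,d^{-1/2})$. Note that $\kappa\le1/d$ and $\kappa\le\beta^2\le n/d$. Assumption 3.2 gives

$$\|F(w)\|\le\beta,\qquad \|F(w)-F(w')\|\le\beta Md^{-1/2}\|w-w'\|.\tag{3}$$

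## 4 Effective width and the Neural Tangent Kernel at initialisation

**Remaining mass.** For $h\ge0$ and $b>0$, define

$$\phi_h(\lambda)=\min(\lambda,h\sqrt\lambda),\qquad \Phi(h)=\sum_j\phi_h(\lambda_j),\qquad \Lambda(b)=\max_{h\ge0}\{\Phi(h)-hb\}.$$

Suppose that removing node $j$ costs $\sqrt{\lambda_j}$. Then $\Lambda(b)$ is the mass that remains after a budget $b$ has been spent on the largest nodes. In particular, $\Lambda(b)>0$ exactly when $S>b$ (Lemma B.1).

**Stable groups.** We need groups of nodes whose kernel survives a perturbation.

**Definition 4.1.** A tuple $(w_1,\dots,w_N)$ is *$\rho$-stable* if $\operatorname{eig}_{\min}\big(\sum_jK(w'_j)\big)\ge N\kappa/2$ whenever $\sum_j\|w'_j-w_j\|^2\le N\rho^2$.

Suppose that $\sigma$ is analytic at $0$, and let $p_k$ be the degree-$k$ Taylor polynomial of $\sigma'$ there. By Lemma B.2, there is a constant $A$, depending only on $\sigma$, such that

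$$|\sigma'(z)-p_k(z)|\le(A|z|)^{k+1}\qquad\text{for all }z\in\mathbb R,\ k\ge0.\tag{4}$$

In that case, we call an integer $k\ge1$ *admissible* if $\chi\,(4A^2k/d)^{k+1}\le10^{-4}$.

**Proposition 4.2.** *Suppose Assumptions 3.1 and 3.2 hold. A tuple of $N$ independent $\mathcal N(0,I_d)$ vectors is $\rho$-stable with probability at least $1-\delta/6$ in each of the following cases:*

*(i) $N=\lceil32\chi\log(6n/\delta)\rceil$ and $\rho=\sqrt{\kappa d}/(7\beta M)$;*

*(ii) $k$ is admissible, $N=\lceil6000\cdot9^k(n\log(41\chi)+\log(6/\delta))\rceil$ and $\rho=1/(2000\cdot3^k\sqrt k)$.*

## 5 Global convergence analysis for gradient flow

The two cases of Proposition 4.2 lead to two thresholds:

$$b_1=6\sqrt{\chi\log\frac{6n}\delta}+\frac{30M\|X\|R}{\kappa d},\qquad b_2=10^4\,3^k\left(\sqrt{n\log(41\chi)+\log\frac6\delta}+R\sqrt{\frac k\kappa}\right).$$

Neither depends on the width or on the scaling.

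**Theorem 5.1 (Global convergence, gradient flow).** *Suppose Assumptions 3.1–3.3 hold. Let $b=b_1$, or let $b=b_2$ if $\sigma$ is analytic at $0$ and $k$ is admissible. Assume that*

$$\sum_{j=1}^m\sqrt{\lambda_j}>b,$$

*so that $\omega=\kappa\Lambda(b)/3$ is positive. With probability at least $1-\delta$, for all $t\ge0$:*

*(a) $\operatorname{eig}_{\min}(\Theta(W_t))\ge\omega$;*

*(b) $L(W_t)\le e^{-2\omega t}L(W_0)$;*

*(c) $\|w_{tj}-w_{0j}\|\le\beta R\sqrt{\lambda_j}/\omega$ for all $j\in[m]$;*

*(d) $\|\Theta(W_t)-\Theta(W_0)\|\le\dfrac{2M\beta^3R}{\omega\sqrt d}\sum_j\lambda_j^{3/2}$.*

Under (1) with $\gamma>0$, Lemma B.1 gives $\omega\ge\gamma\kappa/4$ as soon as $m\ge16b^2/\gamma$. We therefore recover conclusions (a) and (b) of Caron et al. (2025, Theorem 5.1), with the same constants, when

$$m\gtrsim\frac{n^2\log(3/\delta)}{\kappa^2d^2\gamma}\qquad\text{in place of}\qquad m\gtrsim\frac{n^4}{\kappa^4d^4\gamma^2\delta}.$$

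Our (c) and (d) are of no larger order than theirs, since $\sum_j\lambda_j^{3/2}\le(\sum_j\lambda_j^2)^{1/2}$. As in their work, $\lambda_1$ need not be small, so the leading nodes are free to move.

**Remark 5.2 (Size of $b_2$).** Suppose that $n/\kappa\le d^a$ for a fixed $a\ge1$. Then $k=\lceil a\rceil$ is admissible for large $d$, and $\log\chi\le a\log d\le a/\kappa$. Hence

$$b_2^2=O\big(n\log(3/\delta)/\kappa\big).$$

For $n\ge2d$ inputs of unit norm, this is smaller than $b_1^2$ by a factor of order at least $n/d$, for fixed $C>0$ and $\delta$. Indeed, $F(0)$ vanishes on $\ker X^\top$, so $(n-d)\kappa\le\mathbb E\|F(w)-F(0)\|_F^2\le nM^2/d^2$. Thus $b_1^2\ge\|X\|^2R^2/\kappa$, and $\|X\|^2\ge n/d$.

More generally, let $d\to\infty$ with $\log(n/\kappa)=o(d)$. For every $\varepsilon>0$, the integer $k=\lceil\varepsilon\log(n/\kappa)\rceil$ is eventually admissible. An effective width of $(n/\kappa)^{1+o(1)}$ then suffices.

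**Corollary 5.3.** *Suppose Assumptions 3.1–3.3 hold, fix the inputs, and use the scaling (1).*

*(i) Suppose that $\gamma>0$ or $\sum_j\widetilde\lambda_j^{1/2}=\infty$. For all labels, all $\delta$ and all large $m$, gradient flow converges with probability at least $1-\delta$, at a linear rate independent of $m$.*

*(ii) Otherwise, if $\sigma$ is bounded, there are labels for which the loss is bounded away from zero, uniformly in $m$ and $W$.*

For $\gamma=0$ and the Zipf weights $\widetilde\lambda_j\propto j^{-1/\alpha}$, networks with the tanh or sigmoid activation thus fit arbitrary labels exactly when $\alpha\ge1/2$.

**Sketch of the proof.** We cut the ordered nodes into groups of size $N$. Most groups are stable at initialisation. We do not try to keep every group near its starting point. Instead, we show that a stable group with scalings close to $\mu$ can leave its ball of stability only by decreasing $\|r\|$ by about $N\sqrt\mu\,\rho\sqrt\kappa$. The total decrease is at most $R$. The escaping nodes therefore have total cost $\sum\sqrt{\lambda_j}$ of order at most $R/(\rho\sqrt\kappa)$. The other groups carry a mass of order at least $\Lambda(b)$ at all times, which gives (a). See Appendices C–E.

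## 6 Global convergence analysis for gradient descent

The same thresholds apply in discrete time.

**Theorem 6.1 (Global convergence, gradient descent).** *In the setting of Theorem 5.1, let*

$$0<\eta\le\frac{d}{\|X\|^2+M\sqrt{\lambda_1}\,\|X\|R}.\tag{5}$$

*With probability at least $1-\delta$, for all $s\ge0$, we have $\operatorname{eig}_{\min}(\Theta(W_s))\ge\omega$ and $L(W_s)\le(1-\eta\omega)^sL(W_0)$.*

Condition (5) allows $\eta$ of order $d/n$, whereas Caron et al. (2025, Theorem 6.1) need $\eta=O(\gamma\kappa d^2/n^2)$. Under (1), the bound on the number of steps needed to halve the loss falls from order $(n/(\gamma\kappa d))^2$ to order $n/(\gamma\kappa d)$. The ReLU case needs a different argument and is stated in Appendix A.

## 7 Optimality analysis

The next theorem shows that the sum $S$ and the function $\Lambda$ describe the worst case for every scaling.

**Theorem 7.1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $d\ge1$, $C\ge1$, $M>0$ and*

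$$0<\kappa_0\le\min\Big(\frac1{4d},\frac{M^2}{160\,n^6d^2}\Big),\qquad b_0=\frac{CMn}{1000\,\kappa_0d}.$$

*There are a dataset and a bounded activation satisfying Assumptions 3.1 and 3.2, with $c\kappa_0\le\kappa\le\kappa_0$, such that for every $m$ and every scaling, gradient flow under Assumption 3.3 satisfies*

$$L(W_t)>L(W_0)/5\qquad\text{for all finite }t\le t_0=\frac1{200\,\kappa_0\Lambda(b_0)}$$

*with probability at least $0.85$. In particular, if $S\le b_0$, then $t_0=\infty$ and the loss does not tend to zero on this event.*

*If $d\ge2$ and we fix the scaling and a finite $t\le t_0$, the inequality at time $t$ also holds, with probability at least $0.8$, for an example with an analytic, non-polynomial activation and pairwise non-parallel inputs.*

In this example $|\sigma(0)|\le1$, so $b_1=O(b_0)$ for fixed $\delta$. Consider the worst-case time needed to divide the loss by five. For every scaling, Theorems 5.1 and 7.1 bound it above and below by expressions of the form

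$$\frac{c'}{\kappa\,\Lambda\big(c''\,CMn/(\kappa d)\big)},$$

which differ only in the constants $c'$ and $c''$. The case $\lambda_j=1/m$ shows that the quadratic condition of Oymak and Soltanolkotabi is sharp over the class of Assumption 3.2.

**Sketch of the proof.** We build an activation that confines each node to a small cell of parameter space. Different cells act on different orthogonal directions in $\mathbb R^n$, so $\Theta^*$ is well conditioned. However, only a fraction $O(1/n)$ of the nodes can change the mean output. Such a node does so at a speed of order at most $\lambda_j$, and by a total amount of order at most $\sqrt{\lambda_j}$. Summing the smaller of the two bounds gives $\Phi$. See Appendix F.

## 8 Discussion, limitations and further work

For smooth activations, worst-case convergence is decided by the effective width, and its speed by $\Lambda$. Several limitations remain.

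The lower bound uses an activation that depends on $n$, and a polynomially small $\kappa$. A fixed activation may have a smaller threshold, as $b_2$ illustrates. The bound $b_2$ relies on the pre-activations of this model having variance at most $1/d$, and we do not claim that it is optimal. The necessity of a large effective width is proved only for bounded activations. Finally, the learning rate in our ReLU theorem is exponentially small in $n/(d\omega)$, and we have not obtained a polynomial one.

# Supplementary Material

Appendix A states the ReLU result. Appendix B collects elementary bounds. Appendices C and D treat the initialisation and the dynamics, and Appendices E–G prove the theorems.

## A Results for the ReLU activation function

In this appendix and in Appendix G, $\sigma(z)=\max(z,0)$ and $\sigma'(z)=\mathbf 1_{\{z>0\}}$.

**Theorem A.1 (Global convergence, gradient descent, ReLU).** *Suppose Assumptions 3.1 and 3.3 hold, and that*

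$$S>b_3=21\sqrt{\chi\log(12n/\delta)}+1200\,\beta^3R/\kappa^2.$$

*Put $\omega=\kappa\Lambda(b_3)/6$ and $P=\lceil46n/(d\omega)\rceil$, and let $0<\eta\le d/(2nP^22^P)$. With probability at least $1-\delta$,*

$$L(W_s)\le5e^{-\eta\omega s}L(W_0)\qquad\text{for all }s\ge0.$$

Under (1) with $\gamma>0$ and $m\ge16b_3^2/\gamma$, we have $\omega\ge\gamma\kappa/8$. One learning rate then works for all these widths. The required width has order $n^4\log(3/\delta)/(\kappa^4d^3\gamma)$. For comparison, Caron et al. (2025, Theorem A.1) require order $n^6/(\kappa^6d^5\gamma^2\delta^5)$ for the flow.

The difficulty is that a node with large $\lambda_j$ may cross a kink at every step, which causes an error of first order in $\eta$. We show that this error is small on average over time windows of many different lengths.

## B Useful bounds and identities

### B.1 Standard inequalities

**Chernoff bounds** (Tropp, 2012). Let $Y_j$ be independent positive semi-definite $n\times n$ matrices with $\|Y_j\|\le B$, and let $\mu=\operatorname{eig}_{\min}(\sum_j\mathbb EY_j)$. For $\varepsilon\in(0,1)$,

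$$\Pr\Big(\operatorname{eig}_{\min}\Big(\sum_jY_j\Big)\le(1-\varepsilon)\mu\Big)\le ne^{-\varepsilon^2\mu/(2B)}.\tag{S.1}$$

A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

**Gaussian polynomials.** Let $P$ be a polynomial of degree at most $k$ in a standard Gaussian vector. Then

$$\|P\|_{L^q}\le(q-1)^{k/2}\|P\|_{L^2}\quad(q\ge2),\qquad \|\nabla^\ell P\|_{L^2}\le k^{\ell/2}\|P\|_{L^2},\tag{S.2}$$

where tensors carry the Frobenius norm. The first bound is hypercontractivity (Janson, 1997, Theorem 5.10). The second follows from the Hermite expansion. Both extend to vector-valued $P$, the first by Minkowski's inequality in $L^{q/2}$.

### B.2 Properties of the scaling and of the activation

**Lemma B.1.** *The maximum defining $\Lambda(b)$ is attained, and:*

*(i) $\Lambda(b)>0$ if and only if $b<S$;*

*(ii) $\Lambda(\sum_{j\le J}\sqrt{\lambda_j})=\sum_{j>J}\lambda_j$ for all $J\in[m]$;*

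*(iii) under (1), $\Lambda(b)\ge\gamma-b\sqrt{\gamma/m}$;*

*(iv) under (1) with $\gamma=0$, if $J\le m$ and $\sum_{j\le J}\widetilde\lambda_j^{1/2}\ge b$, then $\Lambda(b)\ge\sum_{J<j\le m}\widetilde\lambda_j$.*

*Proof.* The function $\Phi$ is continuous, and constant on $[1,\infty)$, so the maximum is attained. We have $\Phi(h)\le hS$, with equality for small $h$, which gives (i). Next, $\Phi(h)\le h\sum_{j\le J}\sqrt{\lambda_j}+\sum_{j>J}\lambda_j$, with equality at $h=\sqrt{\lambda_J}$, which gives (ii).

The function $\phi_h$ is non-decreasing. For (iii), use $\lambda_j\ge\gamma/m$ and $h=\sqrt{\gamma/m}$. For (iv), use $\lambda_j\ge\widetilde\lambda_j$ and $h=\widetilde\lambda_J^{1/2}$. ∎

**Lemma B.2.** *If $|\sigma'|\le1$ and $\sigma$ is analytic at $0$, then (4) holds for some $A$.*

*Proof.* Choose $B\ge1$ such that the $\ell$th Taylor coefficient of $\sigma'$ is at most $B^\ell$ in absolute value, and the series represents $\sigma'$ for $2B|z|\le1$. For such $z$, the remainder is at most $2(B|z|)^{k+1}$. For other $z$, it is at most $1+\sum_{\ell\le k}2^{-\ell}(2B|z|)^\ell\le3(2B|z|)^{k+1}$. Take $A=6B$. ∎

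### B.3 Groups of nodes

Given $N$, define for $1\le l\le\lfloor m/N\rfloor$ the group $G_l=\{(l-1)N+1,\dots,lN\}$ and its least scaling $\mu_l=\lambda_{lN}$.

**Lemma B.3.** *(i) For all $h\ge0$, $\sum_lN\phi_h(\mu_l)\ge\Phi(h)-h\sqrt N$.*

*(ii) Suppose that each group has a given property with probability at least $1-\delta/6$, and let $c_l\ge0$ be deterministic weights. With probability at least $1-\delta/2$, the groups with the property have total weight at least $\frac23\sum_lc_l$.*

*Proof.* The term $N\phi_h(\mu_l)$ dominates the sum of $\phi_h(\lambda_j)$ over $j\in[m]$ with $lN\le j<(l+1)N$. These ranges cover all $j\ge N$. The other indices contribute at most $h\sum_{j<N}\sqrt{\lambda_j}\le h\sqrt N$. Part (ii) is Markov's inequality for the weight of the groups without the property. ∎

## C Secondary propositions on the initialisation

### C.1 The initial residual

**Proposition C.1.** *Suppose Assumptions 3.1 and 3.3 hold and $\sigma$ is $1$-Lipschitz. Then $\|r_0\|\le R$ with probability at least $1-\delta/2$.*

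*Proof.* Let $Z=w_{0j}^\top x_i/\sqrt d$. Since $|\sigma(Z)|\le|\sigma(0)|+|Z|$, convexity gives

$$\mathbb Ee^{ta_j\sigma(Z)}=\mathbb E\cosh(t\sigma(Z))\le\tfrac12\cosh(2t\sigma(0))+\tfrac12\mathbb E\cosh(2tZ)\le e^{2t^2c_\sigma^2}.$$

By independence, $\mathbb Ee^{tu_{0i}}\le e^{2t^2c_\sigma^2}$. Averaging over $t\sim\mathcal N(0,1/(8c_\sigma^2))$ gives $\mathbb E\exp(u_{0i}^2/(16c_\sigma^2))\le\sqrt2$. By Jensen's inequality, $\mathbb E\exp(\|u_0\|^2/(16nc_\sigma^2))\le\sqrt2$. Hence $\|u_0\|$ exceeds $4c_\sigma\sqrt{n\log(3/\delta)}$ with probability at most $\sqrt2\delta/3\le\delta/2$. Finally, $\|y\|\le C\sqrt n$. ∎

### C.2 Proof of Proposition 4.2(i)

Stack $F(w_1),\dots,F(w_N)$ into an $Nd\times n$ matrix. By (S.1) with $\varepsilon=1/4$, its least singular value is at least $\sqrt{3N\kappa/4}$, except with probability $ne^{-N/(32\chi)}\le\delta/6$. By (3), a perturbation allowed in Definition 4.1 changes this matrix by at most $\beta M\rho\sqrt{N/d}=\sqrt{N\kappa}/7$ in operator norm. The claim follows from $\sqrt{3/4}-1/7>\sqrt{1/2}$. ∎

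### C.3 Proof of Proposition 4.2(ii)

Put $\varepsilon=1/(50\sqrt k)$ and $T=10\cdot3^k$, so that $\rho=\varepsilon/(4T)$. Let $\|v\|_*^2=v^\top\Theta^*v$. For $\|v\|_*=1$, define

$$\psi_v(w)=\min\Big(T,\ \inf_{\|\Delta\|\le\varepsilon}\|F(w+\Delta)v\|\Big).$$

*Step 1: the second moment of $\psi_v$.* Let $P(w)=d^{-1/2}X^\top\operatorname{diag}(p_k(Xw/\sqrt d))v$, a polynomial of degree at most $k$. Define

$$E_1(w)=\sup_{\|\Delta\|\le\varepsilon}\|F(w+\Delta)v-P(w+\Delta)\|,\qquad E_2(w)=\sup_{\|\Delta\|\le\varepsilon}\|P(w+\Delta)-P(w)\|.$$

The $L^{2k+2}$ norm of $|w^\top x_i|+\varepsilon$ is at most $\sqrt{2k+1}+\varepsilon\le2\sqrt k$. By (4), $\|v\|^2\le1/\kappa$ and admissibility,

$$\|E_1\|_{L^2}^2\le\beta^2\sum_iv_i^2\,\mathbb E\Big(\frac{A(|w^\top x_i|+\varepsilon)}{\sqrt d}\Big)^{2k+2}\le\chi\Big(\frac{4A^2k}d\Big)^{k+1}\le10^{-4}.$$

Since $\mathbb E\|F(w)v\|^2=1$, it follows that $0.99\le\|P\|_{L^2}\le1.01$. Taylor's formula and (S.2) give

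$$\|E_2\|_{L^2}\le\sum_{\ell\ge1}\frac{(\varepsilon\sqrt k)^\ell}{\ell!}\|P\|_{L^2}\le0.021.$$

By (S.2) and the inequality $(z-T)_+\le z^2/(4T)$, the $L^2$ norm of $(\|P(w)\|-T)_+$ is at most $3^k(1.01)^2/(4T)\le0.026$. Pointwise,

$$\|P(w)\|\le\psi_v(w)+(\|P(w)\|-T)_++E_1(w)+E_2(w).$$

Therefore $\|\psi_v\|_{L^2}\ge0.933$, and $\mathbb E\psi_v^2\ge0.87$.

*Step 2: uniformity in $v$.* By the scalar case of (S.1), $\sum_j\psi_v(w_j)^2\ge0.8\cdot0.87N$, except with probability $e^{-N/(60T^2)}$. By the usual volume bound, the unit sphere of $\|\cdot\|_*$ has a net of mesh $1/(20\sqrt\chi)$ with at most $(1+40\sqrt\chi)^n\le(41\chi)^n$ points. Our choice of $N$ makes the inequality hold on the whole net with probability at least $1-\delta/6$.

Moreover, $|\psi_v-\psi_{v'}|\le\beta\|v-v'\|\le\sqrt\chi\|v-v'\|_*$. On the same event, every $v$ with $\|v\|_*=1$ therefore satisfies

$$\frac1N\sum_j\psi_v(w_j)^2\ge\big(\sqrt{0.696}-0.05\big)^2\ge0.6.$$

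*Step 3: perturbations.* Suppose that $\sum_j\|w_j'-w_j\|^2\le N\rho^2$. At most $N/(16T^2)$ indices have $\|w_j'-w_j\|>\varepsilon$, and together they contribute at most $N/16$ to $\sum_j\psi_v(w_j)^2$. Every other index satisfies $\|F(w_j')v\|\ge\psi_v(w_j)$. Thus $\sum_j\|F(w_j')v\|^2\ge N/2$ whenever $\|v\|_*=1$. This means that $\sum_jK(w_j')\succeq\frac N2\Theta^*$. ∎

## D Secondary lemmas on the training dynamics

Assumptions 3.1 and 3.2 are in force. The vector field of the flow is locally Lipschitz. The loss is non-increasing, so the speed is at most $\beta\|r_0\|$. The flow therefore exists and is unique for all $t\ge0$.

### D.1 Lemma on the decrease of the residual

**Lemma D.1.** *If $\|r_0\|\le R$ and (5) holds, then $\|r_{s+1}\|^2\le\|r_s\|^2-\eta\|\nabla L(W_s)\|^2$ for all $s$.*

*Proof.* By (3), the Jacobian $J$ of $W\mapsto u$ has norm at most $\beta$ and Lipschitz constant $\ell=\beta M\sqrt{\lambda_1/d}$. Condition (5) reads $\eta(\beta^2+\ell R)\le1$. Let $g=-\nabla L(W_s)=J(W_s)^\top r_s$. Then

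$$\|u_{s+1}-u_s\|\le\eta\beta\|g\|,\qquad\|u_{s+1}-u_s-\eta J(W_s)g\|\le\tfrac12\ell\eta^2\|g\|^2.$$

Expanding the square gives

$$\|r_{s+1}\|^2\le\|r_s\|^2-\eta\|g\|^2\big(2-\eta\ell\|r_s\|-\eta\beta^2\big).$$

By induction $\|r_s\|\le R$, so the last factor is at least $1$. ∎

### D.2 Lemma on the cost of leaving the stable region

Call a group *stable* if its initial weights are $\rho$-stable. Its *ball* is the set where $\sum_{j\in G_l}\|w_j-w_{0j}\|^2\le N\rho^2$. Let $\mathcal E$ be the set of stable groups that leave their ball at some time.

**Lemma D.2.** *Suppose that $\|r_0\|\le R$. Under gradient flow, or under gradient descent with (5),*

$$\sum_{l\in\mathcal E}N\sqrt{\mu_l}\le\frac{2\sqrt2\,R}{\rho\sqrt\kappa}.$$

*Proof.* Training stops if $r=0$, so we consider only times with $r\ne0$. Let $g_l$ be the gradient of $L$ with respect to the weights of $G_l$. While a stable group is in its ball, (2) gives

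$$\|g_l\|^2\ge\mu_l\sum_{j\in G_l}r^\top K(w_j)r\ge\tfrac12\mu_lN\kappa\|r\|^2.$$

For gradient descent, Lemma D.1 then yields

$$\|r_s\|-\|r_{s+1}\|\ge\frac{\eta\|\nabla L(W_s)\|^2}{2\|r_s\|}\ge\frac12\sum_l\sqrt{\mu_lN\kappa/2}\;\eta\|g_l\|.$$

The sum is over the stable groups that are in their ball at step $s$, and $\eta\|g_l\|$ is the length of the step taken by group $l$. For $l\in\mathcal E$, the steps that start inside the ball have total length at least $\rho\sqrt N$. Summing over $s$,

$$R\ge\frac12\sum_{l\in\mathcal E}\sqrt{\mu_lN\kappa/2}\;\rho\sqrt N,$$

which is the claim. For the flow, $-\frac{d}{dt}\|r_t\|=\|\nabla L(W_t)\|^2/\|r_t\|$, and group $l$ has speed $\|g_l\|$. Integration gives the same inequality without the factor $\frac12$. ∎

## E Proofs of the global convergence results (smooth case)

### E.1 Proof of Theorems 5.1 and 6.1

Take $N$ and $\rho$ from the case of Proposition 4.2 that corresponds to $b$. In both cases, substitution shows that

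$$b\ge\sqrt N+\frac{3\sqrt2\,R}{\rho\sqrt\kappa}.$$

Let $h$ attain the maximum in $\Lambda(b)$; this choice is deterministic. By Propositions 4.2 and C.1 and Lemma B.3, with probability at least $1-\delta$,

$$\|r_0\|\le R\qquad\text{and}\qquad\sum_{l\text{ stable}}N\phi_h(\mu_l)\ge\tfrac23\big(\Phi(h)-h\sqrt N\big).$$

Work on this event. We use $\phi_h(\mu_l)\le h\sqrt{\mu_l}$ for $l\in\mathcal E$, and $\phi_h(\mu_l)\le\mu_l$ otherwise. Lemma D.2 gives

$$\sum_{l\text{ stable},\ l\notin\mathcal E}N\mu_l\ \ge\ \tfrac23\big(\Phi(h)-h\sqrt N\big)-h\frac{2\sqrt2R}{\rho\sqrt\kappa}\ \ge\ \tfrac23\big(\Phi(h)-hb\big)=\tfrac23\Lambda(b).$$

At all times, each group in this sum contributes at least $\frac12\kappa N\mu_lI_n$ to $\Theta$. The other nodes contribute positive semi-definite matrices. Hence $\operatorname{eig}_{\min}(\Theta)\ge\omega$ throughout training, for both algorithms.

It follows that $\|\nabla L\|^2=r^\top\Theta r\ge\omega\|r\|^2$. With Lemma D.1, this proves Theorem 6.1. For the flow, it gives $\|r_t\|\le e^{-\omega t}\|r_0\|$, which is (b). Integrating $\|\dot w_{tj}\|\le\sqrt{\lambda_j}\beta\|r_t\|$ gives (c). Finally, (3) implies $\|K(w)-K(w')\|\le2\beta^2Md^{-1/2}\|w-w'\|$, so (d) follows from (c). ∎

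### E.2 Proof of Corollary 5.3

In case (i), Lemma B.1(iii) and (iv) show that $\liminf_{m\to\infty}\Lambda(b_1)>0$. For (iv), note that divergence of the series forces every $\widetilde\lambda_j$ to be positive. Theorem 5.1 then applies.

In case (ii), $S\le S_\infty=\sum_j(\widetilde\lambda_j/\widetilde\lambda_1)^{1/2}<\infty$ for all $m$, so $|f|\le S_\infty\sup|\sigma|$. Take $y_1$ larger than this bound. ∎

## F Proof of Theorem 7.1 on the lower bound

### F.1 The example

Let $x_i=e^{-i/n^2}e_1$ and $y_i=C$ for $i\in[n]$, where $e_1$ is the first basis vector. Put

$$\varepsilon=\sqrt{d\kappa_0}\le\tfrac12,\qquad q=\Big\lfloor\frac M{4\pi n^3\varepsilon\sqrt d}\Big\rfloor,\qquad\Omega=2\pi qn^3,\qquad\psi(\tau)=\frac\varepsilon\Omega(1-\cos\Omega\tau).$$

The condition on $\kappa_0$ gives $q\ge1$. Hence $M/4\le\varepsilon\Omega\sqrt d\le M/2$.

Partition the real line into *cells*

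$$I_{l,k}=\Big[\frac l{n^2}+\frac{k-1}{n^3},\ \frac l{n^2}+\frac k{n^3}\Big),\qquad l\in\mathbb Z,\ k\in[n].$$

Each cell consists of $q$ periods of $\psi$, and both $\psi$ and $\psi'$ vanish at its endpoints.

For $0\le p<n$, let $U_{p,1}=1$, and let $U_{p,k}=\sqrt2\cos\big(\pi(p+\frac12)(k-1)/n\big)$ for $2\le k\le n$. This is the discrete cosine matrix, and $U^\top U=UU^\top=nI_n$. We read its row index modulo $n$.

Let $H=n^2+n-1$. Define $G=U_{l,k}\psi$ on $I_{l,k}$ for $0\le l<H$, and $G=0$ elsewhere. The activation is

$$\sigma(z)=d^{-1/2}G\big(\log(\sqrt d\,z)\big)\quad(z>0),\qquad\sigma(z)=0\quad(z\le0).$$

It is continuously differentiable and has compact support. Write $\tau=\log(\sqrt dz)$, which is non-negative on the support. Then $\sigma'(z)=e^{-\tau}G'(\tau)$, and $\sigma''(z)=\sqrt de^{-2\tau}(G''(\tau)-G'(\tau))$ away from the endpoints of cells. Thus $|\sigma'|\le\sqrt2\varepsilon\le1$ and $|\sigma''|\le\sqrt{2d}\,\varepsilon(\Omega+1)\le M$, so Assumption 3.2 holds.

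### F.2 The mean NTG matrix

We say that a node lies in $I_{l,k}$ if $e_1^\top w=e^\tau$ with $\tau\in I_{l,k}$. Define $c_{l,k}\in\mathbb R^n$ by

$$(c_{l,k})_i=U_{l-i,k}\mathbf 1_{\{0\le l-i<H\}}.$$

Since $\tau-i/n^2\in I_{l-i,k}$, a node in $I_{l,k}$ satisfies

$$\sigma(Xw/\sqrt d)=d^{-1/2}\psi(\tau)\,c_{l,k},\qquad F(w)=d^{-1/2}e^{-\tau}\psi'(\tau)\,e_1c_{l,k}^\top.\tag{S.3}$$

The vector $c_{l,k}$ vanishes unless $1\le l<H+n$, and those cells are contained in $[0,2]$. In particular, $\|K(w)\|\le2n\kappa_0$ for all $w$.

At initialisation, $\tau$ has the sub-probability density $p(\tau)=(2\pi)^{-1/2}e^\tau\exp(-e^{2\tau}/2)$. It is at most $1/4$, and it is bounded below on $[0,2]$. By (S.3),

$$\Theta^*=\sum_{l,k}\pi_{l,k}\,c_{l,k}c_{l,k}^\top,\qquad\pi_{l,k}=\frac1d\int_{I_{l,k}}e^{-2\tau}\psi'(\tau)^2p(\tau)\,d\tau.$$

For the cells in $[0,2]$, we have $c_1\kappa_0/n^3\le\pi_{l,k}\le\kappa_0/(8n^3)$, with $c_1>0$ absolute. Also, $UU^\top=nI_n$ gives $\sum_{l,k}c_{l,k}c_{l,k}^\top=nHI_n$. Since $n^2\le H\le2n^2$, we obtain $c_1\kappa_0\le\kappa\le\kappa_0/4$.

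### F.3 The dynamics

By (S.3), $F$ vanishes at the endpoints of every cell. Given the curve $(r_t)$, the equation $\dot w=\sqrt{\lambda_j}a_jF(w)r_t$ has unique solutions. Hence no node leaves its initial cell. Nodes with $e_1^\top w\le0$ do not move.

Call a cell *active* if the entries of $c_{l,k}$ have a non-zero sum. For $n\le l\le H$, the vector $c_{l,k}$ is a permutation of column $k$ of $U$, so only $k=1$ is active. There are $n^2$ such values of $l$, and only $2(n-1)$ other values for which $c_{l,k}$ can be non-zero. So there are at most $3n^2$ active cells. Each node therefore starts in an active cell with probability at most $1/n$.

We have $\sup|\sigma|\le2\sqrt2\varepsilon/\Omega\le\sqrt2/(16\pi)$, so $\mathbb E\|u_0\|^2\le n/1250$. Thus $\|u_0\|\le\sqrt n/10$, except with probability $0.08$. On this event, $\|r_t\|\le\|r_0\|\le1.1C\sqrt n$ for all $t$.

Let $\bar u_t=n^{-1}\sum_iu_{ti}$. Only nodes in active cells contribute to it. For such a node $j$, we have two bounds:

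- By (S.3), its contribution changes by at most $2\sqrt2\,\varepsilon\sqrt{\lambda_j}/(\Omega\sqrt d)\le12d\kappa_0\sqrt{\lambda_j}/M$.
- The time derivative of its contribution is $\lambda_jn^{-1}\mathbf 1^\top K(w_{tj})r_t$, which is at most $3Cn\kappa_0\lambda_j$ in absolute value.

Therefore $|\bar u_t-\bar u_0|\le D_t$, where

$$D_t=\sum_{j\text{ in an active cell}}\min\Big(3Cn\kappa_0t\,\lambda_j,\ \frac{12d\kappa_0}M\sqrt{\lambda_j}\Big).$$

For finite $t\in(0,t_0]$, set $h=4d/(CnMt)$. Since $\Phi(h)\le\Lambda(b_0)+hb_0$,

$$\mathbb ED_t\le3C\kappa_0t\,\Phi(h)\le3C\kappa_0t\,\Lambda(b_0)+\frac{12d\kappa_0b_0}{Mn}\le0.027\,C.$$

The process $D_t$ is non-decreasing. By monotone convergence and Markov's inequality, $D_t\le0.4C$ for all such $t$, except with probability $0.07$.

So, with probability at least $0.85$, we have $\bar u_t\le C/2$ for all such $t$. Then $\|r_t\|^2\ge nC^2/4>\|r_0\|^2/5$, which proves the first statement.

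### F.4 Analytic activations and non-parallel inputs

Let $0<\zeta<\pi/n$. Convolve $\sigma$ with the $\mathcal N(0,\zeta^2)$ density. The result is analytic, bounded and non-constant, hence not a polynomial. It satisfies Assumption 3.2 with the same $M$. Rotate $x_i$ by the angle $i\zeta$ in the plane of the first two coordinates, so that the inputs become pairwise non-parallel.

As $\zeta\to0$, the activation and its derivative converge uniformly. Hence $\kappa$ converges, and eventually lies in $[c\kappa_0,\kappa_0]$ with $c=c_1/2$. By Grönwall's inequality, $L(W_0)$ and $L(W_t)$ converge for each initialisation. By Fatou's lemma, the strict inequality $L(W_t)>L(W_0)/5$ has probability at least $0.8$ for small $\zeta$. ∎

## G Proof of Theorem A.1 on gradient descent (ReLU case)

Write $\widetilde X=X/\sqrt d$, $z_{sj}=\widetilde Xw_{sj}$ and $\theta_{sj}=\sigma'(z_{sj})\in\{0,1\}^n$. Put $\nu=n/d\ge\beta^2$, $T=P2^P$ and $\zeta=2\eta T\nu$. The assumptions give $P\ge46$ and $\zeta\le1/P$. The update is

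$$z_{s+1,j}-z_{sj}=\eta\sqrt{\lambda_j}\,a_j\widetilde X\widetilde X^\top(\theta_{sj}\odot r_s).\tag{S.4}$$

It implies $\|r_{s+1}-r_s\|\le\eta\nu\|r_s\|$. Since $(1+\eta\nu)^{2T}-1\le2\zeta\le1$, we have, for every $s_0$ and $0\le s\le2T$,

$$\|r_{s_0+s}-r_{s_0}\|\le2\zeta\|r_{s_0}\|,\qquad\|r_{s_0+s}\|\le2\|r_{s_0}\|.\tag{S.5}$$

### G.1 Two key lemmas

**Lemma G.1 (Averaged chain rule).** *Let $z_0,\dots,z_{2T-1}$ be real numbers with $|z_{s+1}-z_s|\le v$. Define*

$$e_{s,B}=\Big|\sigma(z_{s+B})-\sigma(z_s)-\Big(\frac1B\sum_{t=s}^{s+B-1}\sigma'(z_t)\Big)(z_{s+B}-z_s)\Big|.$$

*Then $\sum_{p=1}^P\sum_{s=0}^{T-1}2^{-p}e_{s,2^p}\le8Tv$.*

*Proof.* If $\sigma'(z_t)$ is constant for $s\le t\le s+B$, then $e_{s,B}=0$. Otherwise the window contains a positive and a non-positive value, so all its values lie in $[-vB,vB]$. Also, $|\sigma(z)-\theta z|\le|z|$ for $\theta\in[0,1]$. In both cases,

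$$e_{s,B}\le|z_s|\mathbf 1_{\{|z_s|\le vB\}}+|z_{s+B}|\mathbf 1_{\{|z_{s+B}|\le vB\}}.$$

For every $z$, a geometric series gives $\sum_p2^{-p}|z|\mathbf 1_{\{|z|\le2^pv\}}\le2v$. For each $p$, each of the $2T$ indices occurs at most twice. The bound follows. ∎

**Lemma G.2 (Decrease over $T$ steps).** *Fix $s_0$, put $r=r_{s_0}$, and let $Q\ge\omega$. Suppose that*

$$\sum_j\lambda_j\|\widetilde X^\top(\bar\theta_j\odot r)\|^2\ge Q\|r\|^2$$

*for every window of consecutive steps in $[s_0,s_0+2T]$, where $\bar\theta_j$ is the average of $\theta_{sj}$ over the window. Then $\|r_{s_0+T}\|^2\le(1-\eta TQ)\|r\|^2$.*

*Proof.* Shift the index so that $s_0=0$, and let $H_s=r^\top u_s$. Fix $s<T$ and $B=2^p$ with $p\in[P]$. Let $\bar\theta_j$ be the average over the steps $s,\dots,s+B-1$. By (S.4) and (S.5),

$$z_{s+B,j}-z_{sj}=\eta B\sqrt{\lambda_j}\,a_j\big(\widetilde X\widetilde X^\top(\bar\theta_j\odot r)+\xi_j\big),\qquad\|\xi_j\|\le2\zeta\nu\|r\|.$$

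Let $e^{ij}_{s,B}$ be the error of Lemma G.1 for the $i$th coordinate of $(z_{sj})_s$. Then

$$\frac{H_{s+B}-H_s}B\ge\eta(Q-2\zeta\nu)\|r\|^2-\sum_{i,j}\sqrt{\lambda_j}\,|r_i|\frac{e^{ij}_{s,B}}B,\tag{S.6}$$

where $r_i$ is the $i$th entry of $r$. We sum (S.6) over $s<T$ and average over $p\in[P]$.

The coordinates of $z_{sj}$ have increments at most $v_j=2\eta\beta\sqrt{\lambda_j/d}\,\|r\|$, and $\sum_{i,j}\sqrt{\lambda_j}|r_i|v_j\le2\eta\nu\|r\|^2$. By Lemma G.1, the last term of (S.6) contributes at most $16\eta T\nu\|r\|^2/P$.

The left-hand side sums to $B^{-1}\sum_{t<B}(H_{T+t}-H_t)$. Since $|H_{t+1}-H_t|\le2\eta\nu\|r\|^2$ and $B\le T/P$, this is within $4\eta T\nu\|r\|^2/P$ of $H_T-H_0$. Hence

$$H_T-H_0\ge\eta T(Q-22\nu/P)\|r\|^2.$$

Finally, $\|u_T-u_0\|\le\zeta\|r\|$ and $\zeta^2\le2\eta T\nu/P$. Therefore

$$\|r_T\|^2=\|r\|^2-2(H_T-H_0)+\|u_T-u_0\|^2\le\big(1-2\eta T(Q-23\nu/P)\big)\|r\|^2.$$

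The choice of $P$ gives $23\nu/P\le\omega/2\le Q/2$. ∎

### G.2 Proof of the theorem

*Good groups.* Let $N=\lceil48\chi\log(12n/\delta)\rceil$ and $\rho=1/(16\chi)$. Call $G_l$ *good* if both of the following hold:

- $\operatorname{eig}_{\min}\big(\sum_{j\in G_l}K(w_{0j})\big)\ge3N\kappa/4$;
- for each $i$, at most $N/(8\chi)$ nodes $j\in G_l$ satisfy $|w_{0j}^\top x_i|\le\rho\|x_i\|$.

For a given pair $(i,j)$, the last inequality has probability at most $\rho$. By the Chernoff bounds, a group fails to be good with probability at most $ne^{-N/(32\chi)}+ne^{-N/(48\chi)}\le\delta/6$.

Suppose that every node of a good group stays within $\rho$ of its initial value during a window. Then $\bar\theta_j$ and $\theta_{0j}$ agree in every coordinate $i$ with $|w_{0j}^\top x_i|>\rho\|x_i\|$. Using $\|p+q\|^2\ge\frac12\|p\|^2-\|q\|^2$, we get, for every $r\in\mathbb R^n$,

$$\sum_{j\in G_l}\|\widetilde X^\top(\bar\theta_j\odot r)\|^2\ge\Big(\frac{3N\kappa}8-\frac{\beta^2N}{8\chi}\Big)\|r\|^2=\frac{N\kappa}4\|r\|^2.\tag{S.7}$$

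*Movement of the nodes.* Put $\varrho_k=\|r_{kT}\|$ and $\tau_k=\eta T\sum_{k'<k}\varrho_{k'}$. By (S.5), up to step $(k+2)T$ node $j$ moves by at most

$$\beta\sqrt{\lambda_j}\,(2\tau_k+4\eta T\varrho_k)\le4\beta\sqrt{\lambda_j}\,\tau_{k+1}.$$

For $l\ge2$, the nodes of $G_l$ have $\lambda_j\le\mu_{l-1}$. Define the non-increasing function

$$Q(\tau)=\frac\kappa4\sum_{l\ge2\text{ good}}N\mu_l\,\mathbf 1_{\{4\beta\sqrt{\mu_{l-1}}\,\tau\le\rho\}}.$$

By (S.7) and Lemma G.2, whenever $Q(\tau_{k+1})\ge\omega$,

$$\varrho_{k+1}^2\le\big(1-\eta TQ(\tau_{k+1})\big)\varrho_k^2,\qquad\text{and so}\qquad Q(\tau_{k+1})(\tau_{k+1}-\tau_k)\le2(\varrho_k-\varrho_{k+1}).\tag{S.8}$$

*The integral of $Q$.* Let $h>0$ attain the maximum in $\Lambda(b_3)$, and put $\tau_*=\rho/(4\beta h)$. For $l\ge2$, let $c_l=N\mu_l\min(1,h/\sqrt{\mu_{l-1}})$, with $c_l=0$ if $\mu_l=0$. Then

$$\int_0^{\tau_*}Q=\frac\kappa4\,\tau_*\sum_{l\ge2\text{ good}}c_l.$$

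The inequality $\mu_l\ge2\sqrt{\mu_l\mu_{l-1}}-\mu_{l-1}$ gives $c_l\ge N\phi_h(\mu_l)-hN(\sqrt{\mu_{l-1}}-\sqrt{\mu_l})$. We sum this over $l\ge2$, and use $\mu_1\le1/N$ and Lemma B.3(i), to obtain $\sum_{l\ge2}c_l\ge\Phi(h)-3h\sqrt N$.

By Lemma B.3(ii) and Proposition C.1, with probability at least $1-\delta$, we have $\varrho_0\le R$ and

$$\int_0^{\tau_*}Q\ \ge\ \frac\kappa6\tau_*\big(\Phi(h)-3h\sqrt N\big)=\omega\tau_*+\frac{\kappa\rho}{24\beta}\big(b_3-3\sqrt N\big)>\omega\tau_*+3R.\tag{S.9}$$

*Conclusion.* On this event, suppose that $Q(\tau_{k+1})<\omega$ for some $k$, and take the first such $k$. Then (S.8) holds at all earlier indices, so $\varrho_0\ge\dots\ge\varrho_k$. The increments $\tau_{i+1}-\tau_i$ are therefore non-increasing for $i\le k$, and

$$\int_0^{\tau_{k+1}}Q\le Q(0)\tau_1+\sum_{i=1}^kQ(\tau_i)(\tau_i-\tau_{i-1})\le\eta T\nu R+2R\le3R.$$

Since $Q<\omega$ beyond $\tau_{k+1}$, this contradicts (S.9).

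Hence (S.8) holds for every $k$, and $\varrho_k^2\le e^{-\eta\omega kT}\varrho_0^2$. By (S.5), for all $s\ge0$,

$$\|r_s\|^2\le4e^{\eta\omega T}e^{-\eta\omega s}\|r_0\|^2\le5e^{-\eta\omega s}\|r_0\|^2,$$

where the last step uses $\eta\omega T\le\zeta/2\le1/92$. ∎
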